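\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of local asymptotic normality for discretely observed McKean--Vlasov diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heidari and Podolskij obtained local asymptotic normality (LAN) for $N$ independent McKean--Vlasov diffusions observed at $n$ equidistant times, using Malliavin calculus and two-sided Gaussian bounds on the transition density. We give a short proof that needs neither Malliavin calculus nor a lower bound on the density. We join the null and the alternative by a curve of rescaled transition densities and bound its second derivative. Since densities are nonnegative, this also controls the increments of their square roots, and LAN follows by dominated convergence. Drift and diffusion parameters are treated together, under weaker assumptions and with no relation between $n$ and $N$. We also correct the formula for the information when the diffusion matrix does not commute with its parameter derivative.
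\end{abstract}

\section{Introduction}\label{sec1}

A McKean--Vlasov equation describes a typical member of a large population with mean-field interaction. We consider $N$ independent copies of such a process in $\R^d$,
\begin{equation}\label{model}
dX_t^{i,\theta}=b_{\theta_1}(X_t^{i,\theta},\mu_t^\theta)\,dt+a_{\theta_2}(X_t^{i,\theta})\,dW_t^i,
\qquad X_0^{i,\theta}\sim\mu_0,\qquad t\in[0,T].
\end{equation}
Here $\mu_t^\theta$ is the law of $X_t^{i,\theta}$, and the initial values and the $d$-dimensional Brownian motions $W^i$ are all independent. The parameter $\theta=(\theta_1,\theta_2)$ ranges over a product $\Theta_1\times\Theta_2$ of compact intervals. The data are the positions of all particles at the times $t_k=k\Delta$, $0\le k\le n$, where $\Delta=T/n$. We write $\P^\theta$ for their law. The horizon $T$ is fixed, and $n,N\to\infty$ in an arbitrary way.

Fix an interior point $\theta^0$ and $h=(u,v)^\top\in\R^2$, and put
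\begin{equation}\label{alt}
\eps:=\sqrt{\Delta/N},\qquad \theta^+:=\big(\theta_1^0+u/\sqrt N,\ \theta_2^0+\eps v\big).
\end{equation}
The LAN property at $\theta^0$ is the statement that, for every $h$,
\[
\log\frac{d\P^{\theta^+}}{d\P^{\theta^0}}=h^\top V_{n,N}-\frac12h^\top\Sigma h+o_{\P^{\theta^0}}(1),
\]
where $V_{n,N}$ does not depend on $h$ and converges in law to $\mathcal N(0,\Sigma)$. It is the basis of the usual lower bounds for estimators \cite{vdV}.

For the model \eqref{model} this is the main result of Heidari and Podolskij \cite[Theorem 3.4]{HP}. Earlier, Della Maestra and Hoffmann \cite{DH} had treated continuous observations through Girsanov's theorem, and Amorino et al.\ \cite{AHPP} had constructed estimators with the rates \eqref{alt} for particle systems. The proof in \cite{HP} follows Gobet \cite{G1,G2}. It writes each of the two scores as a conditional expectation of a Skorohod integral, expands these integrals, and transfers the remainders to $\P^{\theta^0}$ by upper and lower Gaussian bounds.

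For ordinary diffusions, each of these two tools has been avoided separately. Fukasawa and Ogihara \cite{FO}, building on Jeganathan \cite{J}, work with square roots of densities and need no lower bound. They check their conditions by Malliavin calculus, with derivatives up to order four. Nguyen \cite{Ng} replaces Malliavin calculus by a density expansion of high order, for ergodic diffusions with smooth coefficients and a step that decays polynomially in the sample size. In our setting $N$ may grow faster than every power of $n$, so an error of order $\Delta^K$ per transition need not be negligible for any $K$.

Our proof rests on two observations. First, rescale one observation interval to length one. The drift is multiplied by $\sqrt\Delta$, so the alternative \eqref{alt} moves \emph{both} coefficients by an amount of order $\eps$. The two transition densities are then the points $s=0$ and $s=\eps$ of a single curve $(q_s)_{s\in\R}$, which becomes a curve of Gaussian densities in the limit. Second, an elementary inequality for nonnegative functions, known as Glaeser's inequality \cite{Gl}, gives
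\begin{equation}\label{idea}
\Big(\frac{\sqrt{q_\eps(y)}-\sqrt{q_0(y)}}{\eps}\Big)^2\le\frac12\sup_{s\in\R}|\partial_s^2q_s(y)|.
\end{equation}
There is no density in a denominator on the right. A crude Gaussian upper bound for $\partial_s^2q_s$ therefore lets us pass to the limit in $L^2(dy)$, and no rate of convergence is needed.

The other ingredients are classical. The upper bound comes from the parametrix series \cite{F,MS}, and the last step is Le Cam's expansion of the likelihood in square roots of densities; see \cite[Theorem 7.2]{vdV} and \cite{J,FO}. The closest analytic result is that of Konakov, Kozhina and Menozzi \cite{KKM}, who perturb the same series to first order. A first-order estimate by itself bounds the squared Hellinger distance by $O(\eps)$, whereas LAN needs $O(\eps^2)$. Inequality \eqref{idea} closes this gap. We are not aware of an earlier use of it for this purpose.

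Our statement differs from the one in \cite{HP} in one respect. The formula printed there for the information on $\theta_2$ agrees with ours when $a_{\theta_2}$ commutes with $\partial_{\theta_2}a_{\theta_2}$, in particular when $d=1$. Otherwise it fails, already for constant coefficients (Remark \ref{remSigma}). We prove LAN in the general case, with the corrected value.

Section \ref{sec2} contains the assumptions and recalls the parametrix series. The results are stated in Section \ref{sec3} and proved in Section \ref{sec4}.

\section{Notation and assumptions}\label{sec2}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of vectors and matrices, $\br{x}:=1+\|x\|$, and $\varphi_A$ for the density of $\mathcal N(0,A)$. The space $\mathcal P_l$ of probability measures with finite $l$-th moment carries the Wasserstein distance $\W_l$. Set
\[
b_t^\theta(x):=b_{\theta_1}(x,\mu_t^\theta),\qquad c_{\theta_2}(x):=a_{\theta_2}(x)^2 .
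\]
The symbols $X,\mu_t,a,c,\P,\E$ without a parameter refer to $\theta^0$, and $\dot a,\dot c$ are the $\theta_2$-derivatives at $\theta_2^0$. We drop the index $i$ when only one particle is involved. Conditional expectation given the past up to time $t_k$ is denoted by $\E_k$.

Constants $C$ may change from line to line. They may depend on the model, on $\theta^0$ and on $h$, but not on $n,N,\theta$ or on time and space variables. Limits are taken along an arbitrary sequence of pairs with $n,N\to\infty$, and $n,N$ are always assumed large. In particular, $\Delta\le1$.

\subsection{Model assumptions}

There are $m\ge1$ and $l\ge2$ such that the following conditions hold for all $\theta$, all $x,x',y,y'\in\R^d$ and all $\mu,\mu'\in\mathcal P_l$.

\begin{itemize}
\item[(B1)] The law $\mu_0$ has moments of all orders.

\item[(B2)] The coefficients $b$ and $a$ are bounded, and
\[
\|b_{\theta_1}(x,\mu)-b_{\theta_1}(x',\mu')\|+\|a_{\theta_2}(x)-a_{\theta_2}(x')\|\le C\big(\|x-x'\|+\W_2(\mu,\mu')\big).
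\]
The matrix $a_{\theta_2}(x)$ is symmetric and $a_{\theta_2}(x)\ge C^{-1}\mathbb I_d$.

\item[(B3)] Both coefficients are $C^2$ in the parameter. Put $w(x,\mu):=(\br{x}+\W_l(\mu,\delta_0))^m$. Each parameter derivative $f$ of order one or two satisfies $\|f(x,\mu)\|\le Cw(x,\mu)$ and
\[
\|f(x,\mu)-f(x',\mu')\|\le C\big(\|x-x'\|+\W_l(\mu,\mu')\big)\big(w(x,\mu)+w(x',\mu')\big).
\]

\item[(B4)] The drift has a Lipschitz linear functional derivative $\partial_\mu b$, that is,
\begin{gather*}
b_{\theta_1}(x,\mu')-b_{\theta_1}(x,\mu)=\int_0^1\!\!\int\partial_\mu b_{\theta_1}\big(x,y,\lambda\mu'+(1-\lambda)\mu\big)\,(\mu'-\mu)(dy)\,d\lambda,\\
\|\partial_\mu b_{\theta_1}(x,y,\mu)-\partial_\mu b_{\theta_1}(x',y',\mu')\|\le C\big(\|x-x'\|+\|y-y'\|+\W_l(\mu,\mu')\big).
\end{gather*}
\end{itemize}

These conditions follow from Assumptions (A1)--(A3) and (A5) of \cite{HP}, where constants are also uniform in $\theta$ by convention. We do not need the sub-Gaussian tails of $\mu_0$ or the spatial derivatives in (A4) of that paper.

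Under (B1) and (B2), equation \eqref{model} has a unique solution, and $\sup_t\|X_t^\theta\|$ has moments of all orders, uniformly in $\theta$. Each particle solves an ordinary SDE with the Lipschitz coefficients $b_t^\theta$ and $a_{\theta_2}$, and is therefore a Markov process.

\subsection{Basic elements of the parametrix method}

Fix $\Lambda\ge1$. Call a pair $(A,\beta)$ \emph{admissible} if $A$ is a $\Lambda$-Lipschitz map from $\R^d$ to the symmetric matrices with $\Lambda^{-1}\mathbb I_d\le A\le\Lambda\mathbb I_d$, and $\beta:[0,1]\times\R^d\to\R^d$ is measurable with $\|\beta\|\le\Lambda$. For $0\le r<r'\le1$ write $\tau=r'-r$ and $\omega=(y'-y)/\sqrt\tau$, and define
\begin{align*}
G(r,y;r',y')&:=\tau^{-d/2}\varphi_{A(y')}(\omega),\\
H(r,y;r',y')&:=\tau^{-(d+1)/2}\Big\{\tr\Big[\frac{A(y)-A(y')}{2\sqrt\tau}\,\nabla^2\varphi_{A(y')}(\omega)\Big]-\beta(r,y)^\top\nabla\varphi_{A(y')}(\omega)\Big\}.
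\end{align*}
Thus $H=\big(\partial_r+\frac12\tr[A(y)\nabla_y^2]+\beta(r,y)^\top\nabla_y\big)G$. We shall use two elementary facts. For any partial derivative $\partial^\alpha$ in $(A,\omega)$ and $\Lambda^{-1}\mathbb I_d\le A\le\Lambda\mathbb I_d$,
\begin{equation}\label{gauss}
\br{\omega}\,|\partial^\alpha\varphi_A(\omega)|\le C_{\alpha,\Lambda}\,e^{-\|\omega\|^2/(3\Lambda)}.
\end{equation}
Moreover, with $r_{k+1}=1$, Dirichlet's integral gives
\begin{equation}\label{dirichlet}
\kappa_k:=\int_{0<r_1<\dots<r_k<1}\ \prod_{j=1}^k(r_{j+1}-r_j)^{-1/2}\,dr=\frac{\pi^{k/2}}{\Gamma(1+k/2)},
\end{equation}
so that $\sum_kC^k\kappa_k<\infty$ for every $C$.

The next formula is classical; see \cite{F,MS}, and \cite[Proposition 1]{KKM} for these hypotheses. We include a derivation in the manner of Bass and Perkins \cite{BP}.

\begin{proposition}\label{parametrix}
Let $(A,\beta)$ be admissible, and let $Y$ solve $dY_r=\beta(r,Y_r)\,dr+A(Y_r)^{1/2}dW_r$ with $Y_0=0$. Then $Y_1$ has the density
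\begin{equation}\label{series}
q(y)=\sum_{k\ge0}\int G(0,0;r_1,y_1)\prod_{j=1}^kH(r_j,y_j;r_{j+1},y_{j+1}),
\end{equation}
where $(r_{k+1},y_{k+1})=(1,y)$ and the $k$-th integral is over $0<r_1<\dots<r_k<1$ and $y_1,\dots,y_k\in\R^d$.
\end{proposition}

\begin{proof}
By \eqref{gauss}, $\int|H|\,dy'\le C\tau^{-1/2}$. For $f\in C_c(\R^d)$ and $r<t\le1$ let $F(r,y)=\int G(r,y;t,y')f(y')\,dy'$. Substituting $y'=y+\sqrt{t-r}\,\omega$ shows that $F$ is bounded and that $F(r,Y_r)\to f(Y_t)$ as $r\uparrow t$. It\^o's formula then gives
\[
\E f(Y_t)=F(0,0)+\int_0^t\E\int H(r,Y_r;t,y')f(y')\,dy'\,dr .
\]
Hence $Y_t$ has a density $p_t$, and $p_t(y')=G(0,0;t,y')+\int_0^t\int p_r(y)H(r,y;t,y')\,dy\,dr$. Iterating this identity at $t=1$ produces the first $k$ terms of \eqref{series} and a remainder of $L^1$-norm at most $C^k\kappa_k\to0$.
\end{proof}

\section{Main results}\label{sec3}

For $t\in\{t_0,\dots,t_{n-1}\}$ let $q^0_{t,x}$ and $q^+_{t,x}$ be the densities of $(X^\theta_{t+\Delta}-x)/\sqrt\Delta$ given $X^\theta_t=x$, for $\theta=\theta^0$ and $\theta=\theta^+$ respectively. We use the continuous versions, which are constructed in Section \ref{secroot}. Put $Y_k^i:=(X^i_{t_{k+1}}-X^i_{t_k})/\sqrt\Delta$. By independence and the Markov property,
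\begin{equation}\label{loglik}
Z(\theta^0,\theta^+):=\log\frac{d\P^{\theta^+}}{d\P^{\theta^0}}=\sum_{i=1}^N\sum_{k=0}^{n-1}\log\frac{q^+_{t_k,X^i_{t_k}}(Y_k^i)}{q^0_{t_k,X^i_{t_k}}(Y_k^i)}\qquad\P\text{-a.s.}
\end{equation}

The first result linearises the drift. It is the only place where the dependence on the law plays a role.

\begin{proposition}\label{drift}
Assume (B1)--(B4). For each $t$ there is a finite signed measure $\partial_{\theta_1}\mu_t$ such that $\partial_{\theta_1}\int f\,d\mu_t^\theta\,\big|_{\theta=\theta^0}=\int f\,d(\partial_{\theta_1}\mu_t)$ for all measurable $f$ of polynomial growth. The function
\begin{equation}\label{zdef}
z_t(x):=(\partial_{\theta_1}b_{\theta_1^0})(x,\mu_t)+\int\partial_\mu b_{\theta_1^0}(x,y,\mu_t)\,\partial_{\theta_1}\mu_t(dy)
\end{equation}
is continuous in $(t,x)$, satisfies $\|z_t(x)\|\le C\br{x}^m$, and
\begin{equation}\label{driftexp}
\big\|\sqrt N\big(b_t^{\theta^+}(x)-b_t^{\theta^0}(x)\big)-uz_t(x)\big\|\le C\big(N^{-1/2}+\Delta^{1/2}\big)\br{x}^m .
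\end{equation}
\end{proposition}

This suggests comparing one transition with the Gaussian family $\mathcal N\big(suz_t(x),c_{\theta_2^0+sv}(x)\big)$. Its score at $s=0$ is $h^\top\ell_{t,x}(y)$, where, with $c$ and $\dot c$ evaluated at $x$,
\[
\ell_{t,x}(y):=\Big(z_t(x)^\top c^{-1}y,\ \ \tfrac12y^\top c^{-1}\dot c\,c^{-1}y-\tfrac12\tr(c^{-1}\dot c)\Big)^\top .
\]
Under $\varphi_{c(x)}$ the vector $\ell_{t,x}$ is centred, with covariance matrix
\[
\mathcal I(t,x):=\operatorname{diag}\Big(z_t(x)^\top c^{-1}z_t(x),\ \tfrac12\tr(c^{-1}\dot c\,c^{-1}\dot c)\Big).
\]
The off-diagonal entry vanishes because one component is odd in $y$ and the other is even. The next result makes the comparison precise.

\begin{proposition}\label{root}
Assume (B1)--(B4) and set $D_{t,x}:=\frac2\eps\big(\sqrt{q^+_{t,x}}-\sqrt{q^0_{t,x}}\big)$. Then
\begin{equation}\label{dom}
q^0_{t,x}(y)+D_{t,x}(y)^2\le C\br{x}^{4m}e^{-\|y\|^2/C}.
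\end{equation}
If $(t,x)$ varies with $(n,N)$ and converges to $(t_*,x_*)$, then for every $y$
\begin{equation}\label{lim}
q^0_{t,x}(y)\to\varphi_{c(x_*)}(y),\qquad D_{t,x}(y)\to h^\top\ell_{t_*,x_*}(y)\sqrt{\varphi_{c(x_*)}(y)} .
\end{equation}
\end{proposition}

The LAN property follows, with the central sequence
\[
V_{n,N}:=\eps\sum_{i=1}^N\sum_{k=0}^{n-1}\Big(\ell_{t_k,X^i_{t_k}}(Y_k^i)-\E_k\big[\ell_{t_k,X^i_{t_k}}(Y_k^i)\big]\Big).
\]

\begin{theorem}\label{lan}
Assume (B1)--(B4). For every $h\in\R^2$, under $\P^{\theta^0}$ and as $n,N\to\infty$,
\[
Z(\theta^0,\theta^+)=h^\top V_{n,N}-\frac12h^\top\Sigma h+o_\P(1),\qquad V_{n,N}\xrightarrow{\ \mathrm{law}\ }\mathcal N(0,\Sigma),
\]
where $\Sigma=\operatorname{diag}(\Sigma_b,\Sigma_a)$ and
\begin{align*}
\Sigma_b&=\int_0^T\!\!\int z_t(x)^\top a(x)^{-2}z_t(x)\,\mu_t(dx)\,dt,\\
\Sigma_a&=\frac12\int_0^T\!\!\int\tr\big(c^{-1}\dot c\,c^{-1}\dot c\big)(x)\,\mu_t(dx)\,dt .
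\end{align*}
\end{theorem}

\begin{remark}[The value of $\Sigma_a$]\label{remSigma}
Since $\dot c=\dot aa+a\dot a$, we have
\[
\tfrac12\tr(c^{-1}\dot c\,c^{-1}\dot c)=2\tr(\dot aa^{-1}\dot aa^{-1})+\tfrac12\|a^{-1}\dot a-\dot aa^{-1}\|^2 .
\]
The formula in \cite{HP} contains only the first term, because the expansion of the conditional variance there uses $2\dot aa$ for $\dot c$. The second term vanishes exactly when $a$ and $\dot a$ commute, and it cannot be omitted in general. Take $d=2$, $b=0$, a Gaussian $\mu_0$, $\theta_2^0=0$ and
\[
a_{\theta_2}=\begin{pmatrix}1&\theta_2\\ \theta_2&2\end{pmatrix},\qquad
c_{\theta_2}=\begin{pmatrix}1+\theta_2^2&3\theta_2\\ 3\theta_2&4+\theta_2^2\end{pmatrix},\qquad|\theta_2|\le\tfrac12 .
\]
All assumptions of \cite{HP} hold. The $Y_k^i$ are $T/\eps^2$ independent $\mathcal N(0,c_{\theta_2})$ vectors, each with Fisher information $9/4$ at $\theta_2=0$. So $\Sigma_a=9T/4$, while the first term alone gives $2T$.
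\end{remark}

\begin{remark}[End points of the grid]
In \cite{HP} the observations are indexed from $k=1$. This makes no difference. By \eqref{dom},
\[
\int\sqrt{q^+_{t,x}q^0_{t,x}}\,dy=1-\frac{\eps^2}8\int D_{t,x}^2\,dy\ge1-C\eps^2\br{x}^{4m}.
\]
Hence the factor $L$ that one time step contributes to the likelihood ratio satisfies $\E(\sqrt L-1)^2\le2-2(1-C\eps^2)^N\le C\Delta$. The same bound holds for the likelihood ratio of $(X^i_{t_1})_{i\le N}$, because taking marginals does not increase the Hellinger distance. Thus discarding the initial positions, or any one time step in \eqref{loglik}, changes $Z$ by $o_\P(1)$. The corresponding terms of $V_{n,N}$ have total variance $O(\Delta)$.
\end{remark}

\section{Proofs}\label{sec4}

\subsection{Preliminary results}

We begin with the inequality behind \eqref{idea}.

\begin{lemma}[Glaeser's inequality]\label{glaeser}
If $f:\R\to[0,\infty)$ is $C^2$ and $|f''|\le K$, then $\big(\sqrt{f(s)}-\sqrt{f(0)}\big)^2\le Ks^2/2$ for all $s$.
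\end{lemma}

\begin{proof}
For all $r$ we have $0\le f(s+r)\le f(s)+rf'(s)+Kr^2/2$, so $f'(s)^2\le2Kf(s)$. For $\delta>0$, the derivative of $\sqrt{f+\delta}$ is therefore bounded by $\sqrt{K/2}$. Let $\delta\downarrow0$.
\end{proof}

The second lemma supplies the constant $K$. Write $g_\tau:=\varphi_{2\Lambda\tau\mathbb I_d}$.

\begin{lemma}\label{smooth}
Let $(A_s,\beta_s)_{s\in\R}$ be admissible pairs whose values are $C^2$ in $s$. Suppose that for some $M\ge1$
\begin{equation}\label{hyp}
\|\partial_s^p\beta_s(r,y)\|+\|\partial_s^pA_s(y)\|+\frac{\|\partial_s^pA_s(y)-\partial_s^pA_s(y')\|}{\|y-y'\|}\le M(1+R)^{2m}
\end{equation}
for $p=1,2$, all $s,r,R$, and all $y\ne y'$ of norm at most $R$. Let $q_s$ be the series \eqref{series} for $(A_s,\beta_s)$.
\begin{itemize}
\item[(i)] The function $q_s(y)$ is nonnegative, continuous in $y$ and $C^2$ in $s$. For $p=0,1,2$ we have $|\partial_s^pq_s(y)|\le CM^2g_1(y)$, where $C$ depends only on $d,\Lambda,m$.
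\item[(ii)] Consider a sequence of such families with the same $\Lambda$ and $M$. Suppose that, at $s=0$, the functions $A_s,\beta_s,\partial_sA_s,\partial_s\beta_s$ converge pointwise to those of another such family, with series $\bar q_s$. Then $q_s(y)\to\bar q_s(y)$ and $\partial_sq_s(y)\to\partial_s\bar q_s(y)$ at $s=0$, for every $y$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the $k$-th integrand in \eqref{series}. Put $(r_0,y_0)=(0,0)$ and
\[
\tau_j=r_{j+1}-r_j,\qquad\omega_j=\frac{y_{j+1}-y_j}{\sqrt{\tau_j}},\qquad R^2=\sum_{j=0}^k\|\omega_j\|^2 .
\]
Since $\sum_j\tau_j=1$, the Cauchy--Schwarz inequality shows that $y_0,\dots,y_{k+1}$ all have norm at most $R$. Let $\lambda=M(1+R)^{2m}\ge1$. By \eqref{gauss}, \eqref{hyp} and the chain rule, the factors of the integrand satisfy, for $p=0,1,2$,
\[
|\partial_s^pG|\le C\lambda^p\tau_0^{-d/2}e^{-\|\omega_0\|^2/(3\Lambda)},\qquad
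|\partial_s^pH|\le C\lambda^p\tau_j^{-(d+1)/2}e^{-\|\omega_j\|^2/(3\Lambda)} .
\]
Here we used that the $p$-th derivative of $(A_s(y_j)-A_s(y_{j+1}))/\sqrt{\tau_j}$ has norm at most $C\lambda^p\|\omega_j\|$.

By Leibniz's rule, a derivative of order $p\le2$ of the product has at most $(k+1)^2$ terms, and each carries the weight $\lambda^p\le\lambda^2$. The Gaussian factors absorb this weight, because $\lambda^2e^{-R^2/(3\Lambda)}\le CM^2e^{-R^2/(4\Lambda)}$. So the integrand and its first two $s$-derivatives are bounded by
\begin{equation}\label{majorant}
C^{k+1}M^2\prod_{j=0}^kg_{\tau_j}(y_{j+1}-y_j)\prod_{j=1}^k\tau_j^{-1/2}.
\end{equation}
By Gaussian convolution and \eqref{dirichlet}, the integral of \eqref{majorant} is $C^{k+1}M^2\kappa_kg_1(y)$, which is summable in $k$.

The majorant \eqref{majorant} depends neither on $s$ nor on the family. Dominated convergence therefore gives the smoothness in $s$, the bounds in (i), and assertion (ii). Finally, the integrands, the majorants and the sum of the integrals of the majorants are continuous in $y$. By the generalised dominated convergence theorem, so is $q_s$. Being a continuous density, $q_s$ is nonnegative everywhere.
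\end{proof}

\subsection{Proof of Proposition \ref{drift}}

Solve \eqref{model} for $\theta$ and $\theta'$ with the same initial value and Brownian motion, and let $e(t)=\E\|X_t^\theta-X_t^{\theta'}\|^l$. Then $\W_2(\mu_t^\theta,\mu_t^{\theta'})^l\le\W_l(\mu_t^\theta,\mu_t^{\theta'})^l\le e(t)$. Conditions (B2), (B3) and Burkholder's inequality give $e(t)\le C\|\theta-\theta'\|^l+C\int_0^te(r)\,dr$. By Gronwall's lemma,
\begin{equation}\label{stab}
\W_l(\mu_t^\theta,\mu_t^{\theta'})\le C\|\theta-\theta'\| .
\end{equation}

We shall obtain $z$ as the solution of a linear Volterra equation. Let $\mathcal B$ be the Banach space of continuous $\zeta:[0,T]\times\R^d\to\R^d$ with finite norm $\sup_t|\zeta|_t$, where $|\zeta|_t:=\sup_x\|\zeta_t(x)\|/\br{x}^m$. For $\zeta\in\mathcal B$ put
\[
I_t(\zeta):=\int_0^t(a^{-1}\zeta_r)(X_r)^\top dW_r,\qquad
(\K\zeta)_t(x):=\E\big[\partial_\mu b_{\theta_1^0}(x,X_t,\mu_t)\,I_t(\zeta)\big].
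\]
Both factors in the expectation are $L^2$-continuous in $(t,x)$, and by (B4) the first has $L^2$-norm at most $C\br{x}$. So $\K$ maps $\mathcal B$ to itself, and It\^o's isometry gives $|\K\zeta|_t^2\le C\int_0^t|\zeta|_r^2\,dr$. Hence $\|\K^j\|^2\le(CT)^j/j!$ in operator norm, and $\mathrm{Id}-\K$ has a bounded inverse. The function $\dot b_t(x):=(\partial_{\theta_1}b_{\theta_1^0})(x,\mu_t)$ lies in $\mathcal B$ by (B3). Define $z:=(\mathrm{Id}-\K)^{-1}\dot b\in\mathcal B$.

For small $\rho\ne0$ let $\theta^\rho=(\theta_1^0+\rho,\theta_2^0)$ and $\zeta^\rho=(b^{\theta^\rho}-b^{\theta^0})/\rho$. By (B2), (B3) and \eqref{stab}, the family $\zeta^\rho$ is bounded in $\mathcal B$. Let $L$ be the stochastic exponential defined by $L_t=1+\rho\int_0^tL_r\,dI_r(\zeta^\rho)$. As $\rho\zeta^\rho$ is uniformly bounded, so is each moment of $L_t$. Girsanov's theorem and uniqueness in law give $\int f\,d\mu_t^{\theta^\rho}=\E[f(X_t)L_t]$. The equation for $L$ yields first $\E(L_t-1)^4\le C\rho^4$, and then
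\begin{equation}\label{Lexp}
\E\Big(\frac{L_t-1}\rho-I_t(\zeta^\rho)\Big)^2=\int_0^t\E\big[(L_r-1)^2\|(a^{-1}\zeta_r^\rho)(X_r)\|^2\big]\,dr\le C\rho^2 .
\end{equation}
With $\nu=\mu_t^{\theta^\rho}$, condition (B4) now gives
\[
\zeta_t^\rho(x)=\frac{b_{\theta_1^0+\rho}(x,\nu)-b_{\theta_1^0}(x,\nu)}\rho+\int_0^1\E\Big[\partial_\mu b_{\theta_1^0}\big(x,X_t,\lambda\nu+(1-\lambda)\mu_t\big)\frac{L_t-1}\rho\Big]d\lambda .
\]
By \eqref{stab}, every measure here is within $\W_l$-distance $C|\rho|$ of $\mu_t$. Up to errors of size $C|\rho|\br{x}^m$, the first term is therefore $\dot b_t(x)$, by (B3), and the second is $(\K\zeta^\rho)_t(x)$, by (B4) and \eqref{Lexp}. Thus $(\mathrm{Id}-\K)\zeta^\rho=\dot b+O(\rho)$, and
\begin{equation}\label{zetarho}
\zeta^\rho=z+O(\rho)\qquad\text{in }\mathcal B .
\end{equation}

By \eqref{Lexp} and \eqref{zetarho}, $(L_t-1)/\rho\to I_t(z)$ in $L^2$. So $\partial_{\theta_1}\mu_t$ exists and is given by $\int f\,d(\partial_{\theta_1}\mu_t)=\E[f(X_t)I_t(z)]$. The equation $z=\dot b+\K z$ is then exactly \eqref{zdef}.

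Finally take $\rho=u/\sqrt N$. Then $\sqrt N(b^{\theta^\rho}-b^{\theta^0})=u\zeta^\rho$, read as $0$ if $u=0$. Since $\theta^+-\theta^\rho=(0,\eps v)$, condition (B2) and \eqref{stab} give $\sqrt N\|b_t^{\theta^+}(x)-b_t^{\theta^\rho}(x)\|\le C\sqrt N\eps=C\sqrt\Delta$. Together with \eqref{zetarho}, this proves \eqref{driftexp}. \qed

\subsection{Proof of Proposition \ref{root}}\label{secroot}

Choose $\chi\in C_c^\infty(\R)$ equal to the identity near $0$ and such that $\theta_2^0+\chi(\R)\subset\Theta_2$. We apply $\chi$ to vectors coordinatewise. Let $\zeta=\sqrt N(b^{\theta^+}-b^{\theta^0})$, and define for $s\in\R$
\[
A_s(y):=c_{\theta_2^0+\chi(sv)}(x+\sqrt\Delta\,y),\qquad
\beta_s(r,y):=\big(\sqrt\Delta\,b^{\theta^0}_{t+\Delta r}+\chi(s\zeta_{t+\Delta r})\big)(x+\sqrt\Delta\,y).
\]
By (B2), these pairs are admissible with a constant $\Lambda$ independent of $s,t,x,n,N$. Proposition \ref{drift} gives $\|\zeta_t(x)\|\le C\br{x}^m$. Together with (B3) and $\br{x+\sqrt\Delta\,y}\le\br{x}\br{y}$, this shows that \eqref{hyp} holds with $M=C\br{x}^{2m}$. Let $q_s$ be the densities of Lemma \ref{smooth}.

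The pair $(A_0,\beta_0)$ consists of the coefficients of the rescaled process $r\mapsto(X_{t+\Delta r}-x)/\sqrt\Delta$ under $\theta^0$. Since $b$ is bounded, $\eps\zeta=\sqrt\Delta(b^{\theta^+}-b^{\theta^0})$ tends to zero uniformly, and so does $\eps v$. At $s=\eps$ the function $\chi$ therefore acts as the identity, and $(A_\eps,\beta_\eps)$ consists of the rescaled coefficients under $\theta^+$. Hence
\[
q_0=q^0_{t,x},\qquad q_\eps=q^+_{t,x}.
\]
Lemma \ref{smooth}(i) and Lemma \ref{glaeser}, applied to $s\mapsto q_s(y)$, give \eqref{dom}.

Now let $(t,x)\to(t_*,x_*)$. Then $x$ stays bounded, so one value of $M$ serves for the whole sequence. By Proposition \ref{drift}, the coefficients and their first $s$-derivatives at $s=0$ converge pointwise to those of the family
\[
\bar A_s=c_{\theta_2^0+\chi(sv)}(x_*),\qquad\bar\beta_s=\chi\big(suz_{t_*}(x_*)\big).
\]
These coefficients are constant in $(r,y)$, so $\bar q_s(y)=\varphi_{\bar A_s}(y-\bar\beta_s)$. Lemma \ref{smooth}(ii) gives, pointwise in $y$,
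\[
q_0\to\varphi_{c(x_*)},\qquad\partial_sq_s|_{s=0}\to h^\top\ell_{t_*,x_*}\,\varphi_{c(x_*)} .
\]
Since $\partial_s^2q_s$ is uniformly bounded, $(q_\eps-q_0)/\eps$ has the same limit as $\partial_sq_s|_{s=0}$. In particular $q_\eps\to\varphi_{c(x_*)}>0$. Therefore
\[
D_{t,x}=\frac{q_\eps-q_0}{\eps}\cdot\frac{2}{\sqrt{q_\eps}+\sqrt{q_0}}\longrightarrow h^\top\ell_{t_*,x_*}\sqrt{\varphi_{c(x_*)}},
\]
which proves \eqref{lim}. \qed

\subsection{Proof of Theorem \ref{lan}}

Put $S=h^\top\ell$, $J=h^\top\mathcal Ih$ and $\sigma^2=h^\top\Sigma h=\int_0^T\E J(t,X_t)\,dt$. For particle $i$ and step $k$, take $q^0,q^+,D,S$ at $(t,x)=(t_k,X^i_{t_k})$, and set
\[
\xi_k^i:=\frac{D(Y_k^i)}{\sqrt{q^0(Y_k^i)}},\qquad\eta_k^i:=S(Y_k^i)-\E_kS(Y_k^i),\qquad\gamma_k^i:=\int D^2\,dy .
\]
The denominator is a.s.\ positive because $q^0$ is the conditional density of $Y_k^i$. Writing $\sum$ for the sum over $i$ and $k$, we have $h^\top V_{n,N}=\eps\sum\eta_k^i$ and the exact identities
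\begin{equation}\label{exact}
Z(\theta^0,\theta^+)=\sum2\log\Big(1+\frac{\eps\xi_k^i}2\Big),\qquad
\E_k\xi_k^i=\frac2\eps\Big(\int\sqrt{q^+q^0}\,dy-1\Big)=-\frac\eps4\gamma_k^i .
\end{equation}

\medskip\noindent\textit{Step 1: one particle.}
Fix $t\in[0,T)$ and let $k=\lfloor t/\Delta\rfloor$, so that $(t_k,X_{t_k})\to(t,X_t)$ a.s. The function $S_{t,x}(y)$ is continuous and bounded in absolute value by $C\br{x}^m\br{y}^2$. Proposition \ref{root} and dominated convergence in $y$ give, almost surely,
\begin{gather*}
\E_k\big(\xi_k-S(Y_k)\big)^2\le\int\big(D-S\sqrt{q^0}\big)^2dy\to0,\qquad\E_kS(Y_k)\to0,\\
\E_k\big[S(Y_k)^2\big]\to J(t,X_t),\qquad\gamma_k\to J(t,X_t).
\end{gather*}
By \eqref{dom}, these quantities and $\E_k\eta_k^4$ are bounded by $C\sup_r\br{X_r}^{8m}$, which has moments of all orders. Taking expectations and integrating over $t$, we obtain
\begin{equation}\label{moments}
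\Delta\sum_k\E(\xi_k-\eta_k)^2\to0,\qquad\Delta\sum_k\E\eta_k^2\to\sigma^2,\qquad\Delta\sum_k\E\gamma_k\to\sigma^2,
\end{equation}
together with $\E\eta_k^4+\E\gamma_k^2\le C$.

\medskip\noindent\textit{Step 2: summing over the particles.}
Recall that $\eps^2=\Delta/N$. The variables $\sqrt\Delta\sum_k\eta_k^i$, $1\le i\le N$, are i.i.d.\ sums of martingale differences. Their variance tends to $\sigma^2$, and their fourth moment is bounded by Burkholder's inequality. Lyapunov's theorem gives $h^\top V_{n,N}\to\mathcal N(0,\sigma^2)$ in law (trivially so if $\sigma=0$). As $h$ is arbitrary, $V_{n,N}\to\mathcal N(0,\Sigma)$ in law.

Next, $\eps^2\sum(\eta_k^i)^2$ and $\eps^2\sum\gamma_k^i$ are averages of $N$ i.i.d.\ variables of bounded variance. By \eqref{moments}, both tend to $\sigma^2$ in probability. Also $\eps^2\sum(\xi_k^i-\eta_k^i)^2$ and $\eps^4\sum(\eta_k^i)^4$ tend to zero in $L^1$. The triangle inequality then yields
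\begin{equation}\label{quad}
\eps^2\sum(\xi_k^i)^2\xrightarrow{\ \P\ }\sigma^2,\qquad\max_{i,k}|\eps\xi_k^i|\xrightarrow{\ \P\ }0 .
\end{equation}
The variables $\xi_k^i-\eta_k^i-\E_k\xi_k^i$ are martingale differences in $k$ and independent in $i$, hence orthogonal. Their second moments are at most $\E(\xi_k^i-\eta_k^i)^2$. By \eqref{exact} and \eqref{moments},
\begin{equation}\label{lin}
\eps\sum\xi_k^i=\eps\sum\eta_k^i-\frac{\eps^2}4\sum\gamma_k^i+o_\P(1)=h^\top V_{n,N}-\frac{\sigma^2}4+o_\P(1).
\end{equation}
Finally, $|2\log(1+r/2)-r+r^2/4|\le|r|^3$ for $|r|\le1$. Inserting this in \eqref{exact} and using \eqref{quad} and \eqref{lin}, we conclude that
\[
Z(\theta^0,\theta^+)=\eps\sum\xi_k^i-\frac{\eps^2}4\sum(\xi_k^i)^2+o_\P(1)=h^\top V_{n,N}-\frac{\sigma^2}2+o_\P(1).
\]
This is the required expansion. \qed

\end{document}
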